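# Limits of the threshold-crossing description of spike order in integrate-and-fire neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider two leaky integrate-and-fire neurons that receive the same Ornstein–Uhlenbeck current, without private noise, and differ only by a shift $\delta$ of threshold and reset. For neurons without a reset, Burak, Lewallen and Sompolinsky found a spike latency proportional to $\delta$, whose distribution has tail exponent 2, and an exponential suppression of firing in the reverse order. We determine how much of this survives a reset in the limit $\delta\to0$. The latency remains proportional to $\delta$, and its limiting distribution has a power-law tail. The exponent lies strictly between $1$ and $5/2$, and takes every such value as the threshold is varied. The suppression does not survive for any choice of parameters. Reversed spike pairs with lags below $\delta^a$, $0<a<1$, occur at a rate of order at least $\delta\log(1/\delta)$. We evaluate this rate asymptotically in terms of the difference in firing rates and the Lyapunov exponent.

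## 1 Introduction

An asymmetric peak in a spike cross-correlation function need not indicate a synapse. Burak, Lewallen, and Sompolinsky (2009) demonstrated this for neurons that fire at the upward threshold crossings of a common Gaussian potential. If the thresholds differ by a small amount $\delta$, their correlation function has three features:

- The neuron with the lower threshold leads, by a time proportional to $\delta$.
- Beyond its maximum, the peak decays as $\Delta t^{-3}$.
- Firing in the opposite order is suppressed, for a doubly filtered stimulus, as $\exp(-{\rm const}\cdot\delta^2/|\Delta t|^3)$.

They asked whether such results extend to leaky integrate-and-fire (LIF) neurons, and found a similar asymmetry in simulations with sparse firing.

The theory without a reset has since been developed further (Tchumatchenko et al., 2010; Di Bernardino et al., 2014), and level crossings have been used to approximate the firing of a single LIF neuron (Schwalger, 2021). Less is known about strongly correlated LIF pairs. Moreno-Bote and Parga (2006) treated the limit of slow synapses. Deniz and Rotter (2016) obtained a series solution for partly shared white noise, and evaluated its asymmetry numerically.

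A second line of work concerns synchronization by common noise. The stability of LIF spike times was studied by Coombes (1999) and by Brette and Guigon (2003). Power-law separations between nearly synchronized systems were described by Pikovsky (1992). Slightly different oscillators remain locked between phase slips (Goldobin & Pikovsky, 2005; Yoshimura et al., 2007). In the weak-noise phase equations of these works, the density of the phase difference has an inverse-square term, and a probability flux adds an inverse first power. These are the closest precedents for our results. They rely on a smooth phase reduction, which does not cover LIF neurons (Teramae & Tanaka, 2004).

Here we treat the LIF pair of Burak et al. in the limit $\delta\to0$, for arbitrary time constants, noise amplitude, threshold and reset. We prove that the first feature always persists, that the second is replaced by an exponent whose exact range we determine, and that the third always fails.

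Section 2 defines the model. The latency is treated in Sec. 3 and the reverse order in Sec. 4. Section 5 compares the two models. The proofs are in the appendices.

## 2 Formalism and assumptions

The membrane potentials obey $\tau_1\dot u_i=-u_i+I$, where $\tau_2\dot I=-I+s$, the stimulus $s$ is Gaussian white noise, and $\tau_1,\tau_2>0$. The thresholds are $\theta_1=\theta-\delta$ and $\theta_2=\theta$. Each spike lowers the potential by $B>0$, and $0<\delta<B$. There is no refractory period.

We measure time in units of $\tau_1$, and put $x_i=u_i-\theta_i$, $V=I-\theta$ and $\gamma=\tau_1/\tau_2$. In a suitable unit of voltage,

$$
\dot x_1=-x_1+V+\delta,\qquad \dot x_2=-x_2+V,\qquad dV=-\gamma(V+\theta)\,dt+d\beta, \tag{1}
$$

where $\beta$ is a standard Brownian motion. On reaching $0$, $x_i$ jumps to $-B$.

A *stationary state* is a stationary solution in which future increments of $\beta$ are independent of the past. Such states exist (Appendix C), and the results hold for any choice of them. The firing rates are $r_1$ and $r_2$. The correlation function of the spike trains,

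$$
c(\Delta t)=\langle\chi_1(0)\chi_2(\Delta t)\rangle,
$$

is understood as a measure. Positive $\Delta t$ means that the neuron with the lower threshold fires first.

Limits in $\delta$ are taken at fixed $\gamma,B,\theta$. The letters $C$ and $\alpha$ denote positive constants that may change between lines.

### The spike train of one neuron

Let $t_k$ be the spike times of neuron 2, $T_k=t_k-t_{k-1}$ its intervals, and $v_k=V(t_k)$ its slopes at threshold. The slopes form a Markov chain with a unique stationary law $\nu$ (Appendix B). Define

$$
A_k=\Big(1+\frac B{v_k}\Big)e^{-T_k},\qquad b_k=\Big(1+\frac B{v_k}\Big)(1-e^{-T_k}),\qquad \Lambda=-E\log A_0 . \tag{2}
$$

A small voltage perturbation is multiplied by $A_k$ between consecutive resets (Coombes, 1999), so $-\Lambda$ is the Lyapunov exponent per spike. Finally, let

$$
Y_k=\sum_{j\le k}b_j\,A_{j+1}\cdots A_k,\qquad X=\frac{Y_0}{v_0+B}. \tag{3}
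$$

None of these quantities depends on $\delta$.

## 3 Spike latency

The order of firing and the linear dependence on $\delta$ hold for every reset.

**Theorem 1.** *For all $\gamma,B>0$ and all $\theta$, we have $0<\Lambda<1/r_2$, and $0<X<\infty$ almost surely. For every continuous $f$ of compact support,*

$$
\lim_{\delta\to0}\int f(\Delta t/\delta)\,c(\Delta t)\,d\Delta t=r_2\,Ef(X).
$$

The shape of the peak is therefore the law of $X$. The next theorem describes its tail. The limit $\delta\to0$ has already been taken.

**Theorem 2.** *For all $\gamma,B>0$ and all $\theta$ there are $C_*>0$ and $\kappa$ such that*

$$
P(X>x)\sim C_*x^{-\kappa}\quad(x\to\infty),\qquad 1<\kappa<\tfrac52 .
$$

*Neither bound can be improved. For any fixed $\gamma$ and $B$, the exponent is continuous in $\theta$, tends to $1$ as $\theta\to-\infty$, and tends to $5/2$ as $\theta\to+\infty$.*

In particular, $X$ always has a finite mean, but its variance is infinite when the mean drive is sufficiently strong.

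As in other random linear recursions (Kesten, 1973; Goldie, 1991), $\kappa$ is the positive order $q$ at which $E(A_1\cdots A_n)^q$ changes from decay to growth. The two bounds have different origins. The map from one spike time to the next is one-to-one on the feasible spike times and leaves gaps. Its derivative is thus less than one in a suitable average, which gives $\kappa>1$. On the other hand, a first passage has slope below $\varepsilon$ with probability at least of order $\varepsilon^{5/2}$, which gives $\kappa<5/2$.

## 4 Firing in the reverse order

**Theorem 3.** *Fix $\gamma,B>0$, $\theta$, and $0<a<1$. For small $\delta$ we have $r_1-r_2\ge\alpha\delta$, and as $\delta\to0$,*

$$
\int_{[-\delta^a,0)}c(\Delta t)\,d\Delta t=(1+o(1))\,(1-a)\,\frac{r_1-r_2}{\Lambda}\,\log\frac1\delta . \tag{4}
$$

*In particular, the left side is at least a positive constant times $\delta\log(1/\delta)$.*

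Equation (4) is the integrated form of a flank $(r_1-r_2)/(\Lambda|\Delta t|)$ at negative lags. It also determines $\Lambda$ from spike times alone.

The mechanism is as follows. Since neuron 1 fires faster, it must repeatedly gain a full cycle on neuron 2. Shortly before completing this gain it is almost a cycle ahead, and so appears slightly behind. The voltage difference is then small and negative. Between spikes it relaxes toward $\delta$ at unit rate, so it needs a time of order $\log(1/\delta)$ to change sign. The spike pairs produced during this time are reversed.

## 5 Comparison with threshold-crossing neurons

Without a reset, the peak at small $\delta$ is the law of $\delta/v$, where the slope $v$ has a Rayleigh distribution (Burak et al., 2009, Appendix C). Its tail exponent is 2.

At small negative lags, their Appendix B and Table 1 show that the sum of the two slopes, conditioned on the two levels, is Gaussian. Its mean is close to $-2\delta/|\Delta t|$ and its variance is of order $|\Delta t|$. Both slopes must be positive, so $c(\Delta t)\le C\exp(-\alpha\delta^2/|\Delta t|^3)$, uniformly in $\delta$.

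| As $\delta\to0$ | Threshold crossing | LIF |
|---|---|---|
| Scale of the latency | $\delta$ | $\delta$ |
| Tail exponent of the peak | $2$ | any value in $(1,5/2)$ |
| Rate of reversed pairs within $\delta^a$, $\frac23<a<1$ | at most $C\exp(-\alpha\delta^{2-3a})$ | at least $\alpha\delta\log(1/\delta)$ |

Sparse firing does not remove these differences. The lower bound holds at every fixed threshold and reset, however large. At high thresholds the exponent tends to $5/2$ rather than to 2.

## 6 Summary

For LIF neurons with a common Ornstein–Uhlenbeck input and nearly equal thresholds, the threshold-crossing model gives the correct side and scale of the correlation peak. It does not in general give the tail of the peak, and at short lags it underestimates the reverse order by more than any power of $\delta$.

The results concern the integrated correlation function in the limit $\delta\to0$. They do not cover private noise, or threshold differences comparable to the reset.

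## Appendix A. The slope at a spike

### Integrated Brownian motion

Let $z=(x,p)$ obey $dx=p\,dt$, $dp=d\beta$, with law $P^0$. Start it in $x\le0$, and let $\tau$ be the first time at which $x=0$ and $p\ge0$. The dilation $(x,p,t)\mapsto(\lambda^3x,\lambda p,\lambda^2t)$ preserves the dynamics and multiplies $\|z\|=\max(|x|^{1/3},|p|)$ by $\lambda$.

McKean (1963) proved that, starting from $(0,-1)$, the variable $p(\tau)$ has density $\frac3{2\pi}h^{3/2}/(1+h^3)$ on $h>0$. We first deduce that, for every $z\ne0$,

$$
P^0_z(p(\tau)\le\varepsilon)\le C(\varepsilon/\|z\|)^{5/2}. \tag{5}
$$

It suffices to take $\|z\|=1$ and $x<0$. Along the path from $(0,-1)$, the ratio $p/|x|^{1/3}$ runs continuously from $-\infty$ to $+\infty$, so the path meets a dilate of $z$. For a fixed large $R$, its norm stays below $R$ with probability at least $1/2$. The strong Markov property and scaling give $\frac12P^0_z(p(\tau)\le\varepsilon)\le P^0_{(0,-1)}(p(\tau)\le R\varepsilon)$, which proves (5).

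Next let $\Phi(\varepsilon)=P^0_{(-1,0)}(p(\tau)\le\varepsilon)$. From $(0,-1)$, the first zero of $p$ occurs at a point $(-\lambda^3,0)$. Here $\lambda^3$ is at least half the time that $p$ takes to reach $-1/2$, so $\lambda$ has all negative moments. By (5),

$$
\alpha\varepsilon^{5/2}\le E\Phi(\varepsilon/\lambda)\le\Phi(\varepsilon/\lambda_0)+C\varepsilon^{5/2}E[\lambda^{-5/2};\lambda<\lambda_0].
$$

A small $\lambda_0$ gives $\Phi(\varepsilon)\ge\alpha\varepsilon^{5/2}$ for small $\varepsilon$.

By (5) again, paths that reach norm $R$ or last longer than $R$ contribute at most $C\varepsilon^{5/2}(R^{-5/2}+E\|z(R)\|^{-5/2})$, where $z(R)$ is the unstopped process. The expectation is $O(R^{-5/4})$ by scaling, because $z(1)$ has a bounded density and $\{\|z\|\le u\}$ has area $4u^4$. Hence, for some $R$ and all small $\varepsilon$,

$$
P^0_{(-1,0)}\Big(p(\tau)\le\varepsilon,\ \tau\le R,\ \sup_{t\le\tau}\|z\|\le R\Big)\ge\alpha\varepsilon^{5/2}. \tag{6}
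$$

### The LIF neuron

For a single neuron put $p=\dot x=V-x$. Between spikes,

$$
dp=\Gamma\,dt+d\beta,\qquad \Gamma=-(1+\gamma)p-\gamma(x+\theta).
$$

Let $T$ and $v'$ be the time and slope of its next spike. We write $P_v$ for the law starting from $x=-B$, $V=v\ge0$.

**Lemma 1.** *From any $z\ne0$, and for $0<q<5/2$,*

$$
E\,v'^{-q}\le C\,(1+|\theta|+1/\|z\|)^q, \tag{7}
$$

*where $C$ depends only on $q$ and $\gamma$. Moreover, for $v\le1$ and small $\varepsilon$,*

$$
P_v(v'\le\varepsilon,\ T\le C)\ge\alpha\varepsilon^{5/2}. \tag{8}
$$

*Proof.* Choose $R$ so that, under $P^0$, a path from any point of norm 1 stops before reaching norm $R$ with probability at least $\alpha_0>0$. This is possible because $P^0(x(1)>0)$ is bounded below for the unstopped process.

Put $\eta=\min(\|z\|,\eta_0/(1+|\theta|))$, with $\eta_0\le1/R$. A *visit* begins when the norm equals $\eta$, and ends at a spike or at norm $R\eta$. During a visit $|\Gamma|\le C(1+|\theta|)$, and its duration $\sigma$ is at most the exit time of $p$ from $[-R\eta,R\eta]$. For any fixed real $s$, the Girsanov density $\mathcal L$ of the visit therefore satisfies

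$$
E^0\mathcal L^s\le\big(E^0e^{C_s(1+|\theta|)^2\sigma}\big)^{1/2}\le2
$$

if $\eta_0$ is small.

With $s=-1$, Cauchy–Schwarz shows that each visit ends in a spike with probability at least $\alpha_0^2/2$. The mean number of visits is thus bounded. By (5) and Hölder's inequality with a large $s$, each visit contributes at most $C\eta^{-q}$ to $Ev'^{-q}$. A spike outside the visits has $v'\ge\eta$. This proves (7).

For $v\le1$, with probability bounded below, $p$ vanishes before time 1 at some $x\in[-B,-B/2]$. From there apply a dilation of (6). On bounded paths of bounded duration, $\log\mathcal L=\int\Gamma\,dp-\frac12\int\Gamma^2dt$ is bounded, since $p\,dp=\frac12d(p^2-t)$ and $x\,dp=d(xp)-p^2dt$. This proves (8). ∎

### Further properties of one interval

The following bounds are locally uniform in $\theta$.

**(i)** From any state, $P(T>t)\le C(1+|x|+|V|)e^{-\alpha t}$. Indeed, without resets $(x,V)$ is a stable linear diffusion with positive transition densities, to which the geometric drift criterion applies (Meyn & Tweedie, 2009, Ch. 15). Under $P_v$ the tail is exponential uniformly in $v$, because $T$ decreases pathwise with $v$.

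**(ii)** Under $P_v$, the pair $(T,v')$ has a density bounded by $Cv'(1+T^{-2})$, with $C$ depending only on $\gamma$. This follows from Rice's formula. A first passage is an upcrossing, and the covariance determinant of the unreset $(x(t),V(t))$ is at least $\alpha\min(t,1)^4$.

**(iii)** The law of $v'$ has full support. A smooth input can produce any positive slope, and every uniform neighborhood of that input has positive probability.

**(iv)** The law of $(T,v')$ is continuous in total variation as a function of $v$. The unreset state at a small time $h$ has this property, and $P_v(T\le h)\to0$ locally uniformly. The law is also continuous in $\theta$, uniformly in $v$, by Girsanov's theorem and (i).

**(v)** Put $\Omega(v)=\exp(v^{5/4})$. For every $m>0$, the quantity $E_v[(\Omega(v')/\Omega(v))^m]$ is bounded and tends to zero as $v\to\infty$.

To prove (v), note that $V(t)-v$ is at most $|\theta|$ plus a centered Ornstein–Uhlenbeck process. By (i), $U=(v'-v)^+$ therefore has a Gaussian tail, uniformly in $v$. Since $(v+U)^{5/4}-v^{5/4}\le\frac54(v^{1/4}U+U^{5/4})$, each moment of the ratio is at most $Ce^{C\sqrt v}$.

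Outside an event of probability $Ce^{-\alpha v}$, we have $|\beta|\le\gamma B/4$ on $[0,2B/v]$. For large $v$ this implies $T\sim B/v$ and $v'\le v-\gamma B/2$, so the ratio tends to zero. Cauchy–Schwarz handles the exceptional event.

## Appendix B. The exponent

Consider the continuous functions on $[0,\infty)$ with $f/\Omega\to0$, normed by $\sup|f|/\Omega$. Define

$$
K_qf(v)=E_v[A^qf(v')],\qquad A=(1+B/v')e^{-T}.
$$

By (7) and (i), $\sup_vE_vA^q<\infty$ for $-q_0<q<5/2$, with some $q_0>0$. Hölder's inequality and (v) show that $K_qf/\Omega\to0$ uniformly on the unit ball. With (iv), they also give local equicontinuity. Thus $K_q$ is compact. The same bounds show that it is analytic in the strip $-q_0<{\rm Re}\,q<5/2$, and continuous in norm as a function of $\theta$.

For real $q$, (iii) shows that $K_qf>0$ everywhere whenever $f\ge0$ is nonzero. So $K_q$ is irreducible, and taking $f$ of compact support shows that its spectral radius $\rho(q)$ is positive. For such a compact positive operator, $\rho(q)$ is an algebraically simple eigenvalue, with a strictly positive eigenfunction $h_q$ and eigenfunctional $\nu_q$ (Schaefer, 1974, Sec. V.5). We normalize $\nu_q(h_q)=1$.

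It follows that $\rho$ is analytic in $q$ and continuous in $\theta$. By Hölder's inequality, $\log\rho$ is convex. At $q=0$ we have $\rho=1$ and $h_0=1$. By (v),

$$
K_0\Omega^m\le\tfrac12\Omega^m+C_m, \tag{9}
$$

so every stationary law integrates $\Omega$ and equals $\nu=\nu_0$. First-order perturbation gives $\rho'(0)=-\Lambda$.

Put $S_k=\log(A_1\cdots A_k)$ and fix $\omega>0$. For small $q$ of either sign, $E_ve^{qS_k}\le C\Omega(v)e^{k(-q\Lambda+|q|\omega/2)}$. Markov's inequality and a sum over $k$ give

$$
P_v\big(|S_k+\Lambda k|>\omega k+u\text{ for some }k\big)\le C\,\Omega(v)\,e^{-\alpha u}. \tag{10}
$$

### The bounds on $\kappa$

We have $\rho(q)\ge\inf_{v\le1}E_v[A^q;v'\le1]$. By (8), this diverges as $q\uparrow5/2$.

To show that $\rho(1)<1$, we use the spike map, whose monotonicity on its range was established by Brette (2004). Take $V$ stationary and put $F(t)=\int_{-\infty}^te^sV(s)\,ds$. After a reset at time $s$, the next spike occurs at the first time $\varphi(s)>s$ at which $F$ reaches

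$$
G(s)=F(s)+Be^s .
$$

For almost every $s$ this crossing has positive slope. Then $\varphi$ is $C^1$ near $s$, and

$$
\varphi'(s)\,[V(\varphi(s))+B]=A\,[V(s)+B]. \tag{11}
$$

Let $\mathcal R$ be the stationary set of times $s$ with $F(s)\ge F(u)$ for all $u<s$. On $\mathcal R$ we have $V\ge0$, and $G$ is strictly increasing. Hence $\varphi$ maps $\mathcal R$ injectively into itself.

The set $\mathcal R$ has gaps $(s,s')$, since $V$ is sometimes negative. No point of $\varphi(\mathcal R)$ has its $F$-value in $(G(s),G(s'))$. The points of $\mathcal R$ with such values have positive Lebesgue measure, because $F$ is locally Lipschitz and unbounded above. Therefore $P(0\in\mathcal R\setminus\varphi(\mathcal R))>0$.

Let $H(v)=(v+B)h_1(v)$, which is integrable against a Gaussian density. Then

$$
\begin{aligned}
\rho(1)\,E[H(V(0));0\in\mathcal R]&=E[\varphi'(0)H(V(\varphi(0)));0\in\mathcal R]\\
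&\le E[H(V(0));0\in\varphi(\mathcal R)]\\
&<E[H(V(0));0\in\mathcal R].
\end{aligned}
$$

The first line uses (11) and the Markov property. For the second, substitute $t=\varphi(s)$ in $\int_{\mathcal R}\varphi'(s)H(V(\varphi(s)))1\{\varphi(s)\in[0,1]\}\,ds$, and take expectations using stationarity.

Thus $\rho(1)<1$. By convexity, $\rho(q)=1$ has a unique positive root $\kappa$. It lies in $(1,5/2)$, is continuous in $\theta$, and has $\rho'(\kappa)>0$.

Convexity also gives $\Lambda\ge-\log\rho(1)>0$, and (2) gives $\Lambda<ET_0=1/r_2$. The series (3) converges by the ergodic theorem. Since $A_k+b_k\ge1$, induction shows that

$$
Y_k^0:=\sum_{j=1}^kb_je^{S_k-S_j}\ge1-e^{S_k}, \tag{12}
$$

and consequently $Y_0\ge1$.

### The tail

For $1\le q<\kappa$, Minkowski's inequality gives

$$
E[Y_0^q\Omega(v_0)]^{1/q}\le\sum_{n\ge0}\big(\|K_q^n\|\,E[b_0^q\Omega(v_0)]\big)^{1/q}<\infty .
$$

The functional $M_q(f)=E[Y_0^qf(v_0)]$ is therefore analytic for ${\rm Re}\,q<\kappa$. By stationarity, $M_q(1-K_q)=R_q$, where

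$$
R_q(f)=E\big[\big((A_1Y_0+b_1)^q-(A_1Y_0)^q\big)f(v_1)\big].
$$

For ${\rm Re}\,q>1$, the difference of powers is bounded in modulus by $|q|(1+B/v_1)^{{\rm Re}\,q}\,Y_0^{{\rm Re}\,q-1}$. So $R_q$ is analytic for $1<{\rm Re}\,q<\min(\kappa+1,5/2)$.

Suppose that $K_{\kappa+is}f=f\ne0$, with $s$ real. Then $|f|\le K_\kappa|f|$, and applying $\nu_\kappa$ forces equality. Hence $|f|>0$, and $A^{is}f(v')/|f(v')|$ is $P_v$-almost surely constant. For $s\ne0$, this confines $T$ to a countable set determined by $v'$, contrary to (ii).

Thus $1-K_q$ is invertible on the line ${\rm Re}\,q=\kappa$, except at $q=\kappa$. It follows that

$$
EX^q=R_q(1-K_q)^{-1}(v+B)^{-q}=\frac{C_1}{\kappa-q}+\text{a function analytic near that line},
$$

with $C_1=R_\kappa(h_\kappa)\,\nu_\kappa((v+B)^{-\kappa})/\rho'(\kappa)>0$.

We now use the Wiener–Ikehara theorem (Korevaar, 2004, Ch. III). If $U$ is nondecreasing, and $\int_1^\infty x^{-s}dU(x)-C_1/(s-1)$ exists for ${\rm Re}\,s>1$ and extends continuously to ${\rm Re}\,s=1$, then $U(x)\sim C_1x$. Take $U(x)=E[X^{\kappa+1};1<X\le x]$. Integration by parts gives $P(X>x)\sim(C_1/\kappa)x^{-\kappa}$.

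### The limit $\theta\to+\infty$

Start with a reset at time 0, and let $\theta>B$. While $x\in[-B,0]$,

$$
\dot x\le V+B\le \frac{I^2}{4(\theta-B)} .
$$

Therefore $\int_0^{t_n}I^2dt\ge4nB(\theta-B)$. With $\lambda=\min(\gamma/2,2)$, Itô's formula shows that $\exp(\lambda I^2+\gamma\lambda\int_0^tI^2-\lambda t)$ is a supermartingale. Hence

$$
E_ve^{-2t_n}\le e^{\lambda(v+\theta)^2}e^{-4\gamma\lambda nB(\theta-B)}.
$$

Fix $1\le q<5/2$, and conjugate exponents $m,m'>1$ with $qm<5/2$. By Hölder's inequality,

$$
\rho(q)^nh_q(v)\le\|h_q\|\Big(E_v\prod_{k\le n}(1+B/v_k)^{qm}\Big)^{1/m}\Big(E_ve^{-2t_n}\;E_v\Omega(v_n)^{2m'}\Big)^{1/(2m')}.
$$

The last expectation is bounded in $n$ by (9). Use (7) on the product and take $n$-th roots. This gives $\rho(q)\le C(1+\theta)^qe^{-\alpha\theta}$, with constants independent of $\theta$. So $\kappa>q$ for large $\theta$.

### The limit $\theta\to-\infty$

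Put $\mu=-\theta$ and $\mathcal W=[\mu/2,2\mu]$. We bound from both sides the quantity

$$
Q_n=\sup_{v\in\mathcal W}E_v[A_1\cdots A_n;\ v_1,\dots,v_n\in\mathcal W].
$$

Here $\mu$ is large, and $C,\alpha$ do not depend on it.

Let $f=h_\kappa^{1/\kappa}$ and $\zeta=Af(v')/f(v)$, so that $E_v\zeta^\kappa=1$. The inequalities $\zeta^\kappa\ge\zeta+(\kappa-1)\zeta\log\zeta$ and $\zeta\log\zeta\ge\zeta-1+(\sqrt\zeta-1)^2$ give

$$
E_v\zeta\le1-\frac{\kappa-1}\kappa E_v(\sqrt\zeta-1)^2 .
$$

For $v\in\mathcal W$, with probability at least $3/4$, we have $T\ge B/(4\mu)$ and $v'\le3\mu$. In this region the density in (ii) is at most $C\mu^3$. Given $v'$, the condition $|\log\zeta|\le\eta$ confines $T$ to an interval of length $2\eta$. Its probability within the region is thus at most $C\mu^4\eta$.

Taking $\eta$ to be a small multiple of $\mu^{-4}$ gives $E_v(\sqrt\zeta-1)^2\ge\alpha\mu^{-8}$. Since $f$ is bounded above and below on $\mathcal W$,

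$$
\limsup Q_n^{1/n}\le1-\alpha(\kappa-1)\mu^{-8}. \tag{13}
$$

Now let $\mathcal E_n$ be the event that the stationary current satisfies $|I|\le\mu/2$ on $[0,n+1]$. Symmetric convex events are positively correlated under a centered Gaussian law (Royen, 2014), so $P(\mathcal E_n)\ge(1-e^{-\alpha\mu^2})^{n+1}$.

On $\mathcal E_n$ the map $\varphi$ is increasing and $C^1$, and interspike intervals have lengths between $B/(3\mu)$ and $s_0=2B/\mu\le1$. Its $n$-th iterate therefore satisfies

$$
\int_0^{s_0}(\varphi^n)'(s)\,ds\ge\varphi^{n+1}(0)-\varphi^n(0)\ge\frac B{3\mu}.
$$

By (11), $(\varphi^n)'\le4A_1\cdots A_n$ on this event. Taking expectations gives $Q_n\ge P(\mathcal E_n)/24$. Comparison with (13) yields $\kappa-1\le C\mu^8e^{-\alpha\mu^2}$. This completes the proof of Theorem 2.

## Appendix C. The limit $\delta\to0$

Put $D=x_1-x_2$. Between spikes, $\dot D=\delta-D$. After a spike of neuron 1 we have $D>-B$, and after a spike of neuron 2 we have $D<B$. Both inequalities persist, so $|D|<B$ in a stationary state.

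We may therefore regard $x_1(t_k)$ as a point of the circle obtained by identifying the ends of $[-B,0]$. Let $\xi_k$ be its distance from the identified point.

The pair $(v_k,x_1(t_k))$ is a Markov chain. By (7), all crossings almost surely have positive slope, so the transition law is weakly continuous, jointly in the state (with $v>0$) and in $\delta\ge0$. Laws with first marginal $\nu$ form a tight family. Averaging over time thus gives a stationary law, and hence a stationary state. Moreover, every limit of stationary laws as $\delta\to0$ is stationary for $\delta=0$.

### One pair of spikes

**Lemma 2.** *Suppose that at time 0 we have $|D|+\delta\le\varepsilon$, with $\varepsilon$ small, and that both neurons have $\|z\|\ge\varepsilon^{1/8}$. Let $T,v'$ refer to the next spike of neuron 2, let $T-s$ be the next spike time of neuron 1, and put*

$$
d=D(0)e^{-T}+\delta(1-e^{-T}).
$$

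*With probability at least $1-C\varepsilon^{1/8}$, both neurons fire before either fires again, and $s=(1+O(\varepsilon^{1/16}))\,d/v'$. From the later of these two spikes until the next spike,*

$$
D(t)=\hat De^{-(t-T)}+\delta(1-e^{-(t-T)}),\qquad \hat D=(1+O(\varepsilon^{1/16}))\Big(1+\frac B{v'}\Big)d .
$$

*Proof.* By (7) with $q=2$, both slopes exceed $2\varepsilon^{1/4}$, except with probability $C\varepsilon^{1/4}$. Then $V\ge\varepsilon^{1/4}$ at the earlier spike.

By the strong Markov property and Doob's inequality, the relative change of $V$ over the next $2\varepsilon^{3/4}$ time units is at most $\varepsilon^{1/16}$, except with probability $C\varepsilon^{1/8}$. The other neuron is within $\varepsilon$ of threshold. It therefore fires during this time, while the leader has risen by only $O(\varepsilon^{3/4})$ from its reset.

Solving (1) gives the exact relations

$$
\int_{T-s}^Te^{t-T}(V+\delta)\,dt=d,\qquad \hat D=d+B(1-e^{-s}),
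$$

for either sign of $s$. The two estimates follow. ∎

After each pair, both neurons are near $-B$, and the lemma applies again at that stopping time. Write $D_k$ and $s_k$ for the successive values of $\hat D$ and $s$, and put $\varepsilon_k=2(|D_k|+\delta)$. Until the first failure,

$$
D_k=(1+O(\varepsilon_{k-1}^{1/16}))(A_kD_{k-1}+b_k\delta),\qquad s_k=(1+O(\varepsilon_{k-1}^{1/16}))\frac{D_k}{v_k+B}. \tag{14}
$$

Step $k$ fails with conditional probability at most $C\varepsilon_{k-1}^{1/8}$.

Suppose that $\sum_{k\le n}\varepsilon_k^{1/16}$, stopped at the first failure, tends to zero in probability. Then, with probability tending to one, no step fails, and for all $k\le n$,

$$
D_k=(1+o(1))\,D_0e^{S_k}+(1+o(1))\,\delta\,Y_k^0 . \tag{15}
$$

### Proof of Theorem 1

Put $\ell=\log(1/\delta)$ and $n=\lceil2\ell/\Lambda\rceil$. Start at a spike of neuron 2, with $v_0$ in a compact subset of $(0,\infty)$ and $\xi_0$ small. Either both neurons have just fired and $D_0=\xi_0$, or Lemma 2 applies with $T=0$ and gives $D_0=O(\xi_0)$.

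While the error factors in (14) are below $e^{\Lambda/2}$,

$$
|D_k|\le|D_0|e^{S_k+\Lambda k/2}+\delta\sum_{j=1}^kb_je^{S_k-S_j+\Lambda(k-j)/2}.
$$

By (10), $\sum_ke^{(S_k+\Lambda k/2)/16}$ is bounded in probability. By (10) and the bound $P(b_j>u)\le Cu^{-2}$, the second term is at most $\delta^{1/2}$ for all $k\le n$, with probability tending to one. So (15) holds as $(\xi_0,\delta)\to0$. For $\delta=0$ the same argument works with $n=\infty$, and shows that $\xi_k\to0$ with probability close to one.

Now take $\delta=0$ and an arbitrary initial state. Consider an input that drops rapidly to $-1$, remains there for a long time, and then rises rapidly to $3/2$. Under this input and all nearby ones, $v_1\in[1,2]$ and $\xi_1$ is as small as desired. Thus $\xi_k\to0$ with positive probability from every state.

By Poincaré recurrence, every stationary law for $\delta=0$ is therefore concentrated on $\xi=0$. Hence $\xi_0\to0$ in probability under the stationary laws as $\delta\to0$.

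Equation (15) now applies to these laws. We have $e^{S_n}=o(\delta)$ in probability, and $(Y_n^0,v_n)$ converges in law to $(Y_0,v_0)$. So $s_n/\delta$ converges in law to $X$. The process seen from $t_n$ has the same law as the process seen from $t_0$.

It remains to exclude additional spikes. If neuron 1 fires $N$ times in an interval, then

$$
(N-1)B\le\int(|V|+B+\delta)\,dt . \tag{16}
$$

The same bound holds for neuron 2. Counts in unit intervals therefore have bounded moments of every order, and $\sup_{|t-t_0|\le1}|V|$ has finite mean. By (16), a window of length $O(\delta)$ around $t_0$ contains on average only $O(\delta)$ spikes beyond the first. This proves Theorem 1.

## Appendix D. Slips

Consider any two neurons with inputs $V^+\ge V$, spike counts $N^+$ and $N$, and voltage difference $D$. The function $Z=D+B(N^+-N)$ is continuous, and $\dot Z=V^+-V-D$. We claim that

$$
m=\min\big(N^+-N,\ \lfloor Z/B\rfloor\big)
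$$

never decreases. This is a form of the familiar interlacing of LIF spike trains (see Dou et al., 2026).

Indeed, while $N^+-N\ge j$ we have $\dot Z\ge-(Z-jB)$, so the inequality $Z\ge jB$ persists. If the weaker neuron fires while $N^+-N=j$, then $D\ge0$, and the other neuron fires too. This proves the claim. In particular, the firing rate is monotone in the input.

For our pair, $D<B$, so $m=\lfloor Z/B\rfloor$. We call its increments *slips*. They occur at rate $J=r_1-r_2$.

### The rate of slips

We use a sprinkling argument of the kind common in percolation theory. Take a smooth $\psi\ge0$, supported in $(0,1)$, with $\int(\psi'+\gamma\psi)^2=1$. Its integer translates are orthonormal in the Cameron–Martin space of $V$. Therefore

$$
V=\tilde V+\sum_jG_j\psi(\cdot-j),
$$

where the $G_j$ are independent standard Gaussians, independent of $\tilde V$. Adding $\delta$ to $V$ raises the input at least as much as adding $\delta'=\delta/\max\psi$ to every $G_j$.

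Fix $M$. For $0\le u\le M+1$ we have $P(G_j+\delta'>u)-P(G_j>u)\ge\alpha_M\delta$. Hence $G_j+\delta'$ stochastically dominates the variable obtained by adding $M$ to $G_j$ when $G_j\in[0,1]$ and an independent coin of probability $\alpha_M\delta$ succeeds. Let $V^+$ be the input modified in this way. Its firing rate is at most $r_1$.

Choose $M_0$ so that the event $\{G_0\in[0,1],\ x_2\ge-M_0\text{ on }[0,1]\}$ has positive probability. Take $M\int\psi\ge2M_0+2B$.

In a unit interval where this event occurs and the coin succeeds, $D\le M_0$, so $Z$ grows by at least $M_0+2B$. In that interval $(Z-M_0-B)/B\le m\le Z/B$, so $m$ grows by at least one. Such intervals have frequency at least $\alpha\delta$, and $N^+-N\ge m$. Thus $J\ge\alpha\delta$.

### The approach to a slip

Return to the original pair. Let $y\in[-B,0)$ be the residue of $Z$ modulo $B$. It equals $D$ if $D<0$, and $D-B$ otherwise. At a slip, $y$ reaches $0$ and restarts at $-B$. Between slips, $\dot y=\delta-D\le\delta-y$.

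Put $\eta=\ell\delta^a$ and $L=\ell^{2/3}$. Integrating this inequality backward gives, for small $\delta$,

$$
y(t)\ge-\eta\quad\Longrightarrow\quad y\ge-2\eta\ \text{ on }[t-\tfrac12,t]. \tag{17}
$$

Call a time $t$ *regular* if, on $[t-1,t+1]$:

- $|V|,|x_1|,|x_2|\le L$;
- every subinterval of length $1/4$ contains a point where $|V|\ge2/L$;
- $V$ changes by at most $1/L$ on every subinterval of length $\sqrt\eta$.

The probability that a unit interval contains an irregular time is at most $Ce^{-\alpha L^2}$. This follows from the Gaussian tail and small-ball bounds for $V$, together with $|x_i(t)|\le B+\delta+\int_0^\infty e^{-u}|V(t-u)|\,du$. It is smaller than every power of $\delta$. By (16) and Cauchy–Schwarz, irregular times contribute $o(J)$ to each rate counted below.

Call a time *ready* if $-2\eta\le D<0$, $1/L\le|V|\le L$, and $|x_1|,|x_2|\le L$. Then

$$
t\text{ regular and }y(t)\ge-\eta\quad\Longrightarrow\quad[t-\tfrac12,t]\text{ contains a ready time.} \tag{18}
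$$

To see this, use (17). Whenever $D\ge0$ in that interval, $\dot y\le-B/2$, so such stretches last at most $4\eta/B<\sqrt\eta$. A point in the first half of the interval with $|V|\ge2/L$ is therefore followed, within time $\sqrt\eta$, by a ready time.

A *trial* begins at the first ready time after a slip, or after the end of the previous trial. It ends at the next slip or after $n+1$ spikes of neuron 2, whichever comes first. The starting times are stopping times. They form a stationary point process of finite rate $J'$.

Fix a small $\omega>0$. Number the spikes from the start of a trial, measure $T_1$ from that time, and let $D_0$ be the initial value of $D$. Both neurons start with $\|z\|\ge1/(3L)$.

By (7) and (i), with probability $1-o(1)$ we have $T_1=O(\log L)$ and $L^{-2}\le v_1\le2L$. Then $\log A_1=o(\ell)$ and $\log\Omega(v_1)=O(\ell^{5/6})$. By (7) and (10), with probability $1-o(1)$, uniformly over ready states,

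$$
|S_k+\Lambda k|\le\omega\ell,\qquad b_k\le e^{\omega\ell},\qquad Y_k^0\le e^{4\omega\ell}\qquad(k\le n). \tag{19}
$$

The third bound follows from the first two. On this event, induction in (14) gives $\varepsilon_k\le\delta^{a/2}$ up to the first failure, so (15) also holds with probability $1-o(1)$. Call the trial *typical* if (14), (15) and (19) hold.

Put $k_\pm=(1-a\pm6\omega)\ell/\Lambda$. A typical trial has two properties.

**(a)** For $k_+\le k\le n$ we have $|D_0|e^{S_k}=o(\delta)$, while $Y_k^0\ge1/2$ by (12). So $D_k>0$. The trial ends in a slip, after at most $k_++1$ spikes.

**(b)** Suppose that $|D_0|\ge\eta$. For $k\le k_-$ we have $|D_0|e^{S_k}\ge\ell\delta^{1-5\omega}$, which dominates $\delta Y_k^0\le\delta^{1-4\omega}$. So $s_k<0$. If also $k\ge2\omega\ell/\Lambda$, then $|s_k|\le C\ell\delta^{a+\omega}<\delta^a$. The trial thus contains at least $(1-a-8\omega)\ell/\Lambda-1$ reversed pairs with lag below $\delta^a$.

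### Proof of Theorem 3

For the lower bound, consider the first time after each slip at which $y=-\eta$. By (17), these times are at least $1/2$ apart, so the regular ones have rate $(1-o(1))J$.

By (18), each regular one is preceded, since the last slip, by the start of a trial. That trial has $|D_0|\ge\eta$. Every trial is typical with conditional probability $1-o(1)$ given its past. By (b), the left side of (4) is at least

$$
(1-o(1))\,J\,(1-a-8\omega)\,\ell/\Lambda .
$$

For the upper bound, distinct typical trials end in distinct slips, so $J'\le(1+o(1))J$.

Suppose that a spike of neuron 2, at a regular time $t$, is followed within $\delta^a$ by a spike of neuron 1. There is only one such spike, and $y(t)=x_1(t)\ge-(2L+\delta)\delta^a\ge-\eta$. By (18), $t$ lies in a trial, or within time $1/2$ of the end of one.

By (a), a trial contains on average at most $k_++o(\ell)$ spikes of neuron 2. The following half unit of time contains at most $CL=o(\ell)$ regular spikes. The left side of (4) is therefore at most

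$$
(1+o(1))\,J\,(1-a+6\omega)\,\ell/\Lambda .
$$

Letting $\omega\to0$ proves Theorem 3.
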